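# Structure Learning under Minimal Dependence Faithfulness: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The MD-PC algorithm of Ramazi and Kalantari learns causal structure in the presence of XOR-type dependencies. Their main theorem says that it returns the class dashed PDAG, which records the edges and directions shared by all candidate DAGs. As printed, the theorem is false: we give two four-variable models that meet its hypotheses and produce the same output, but have different class dashed PDAGs. We therefore replace the edge-marking part of the algorithm and prove the theorem with its hypotheses and conclusion unchanged. The proof rests on one lemma about active trails and on the fact that a candidate DAG remains a candidate when permitted edges are added. It uses no orientation-propagation rules. The same lemma proves their v-star theorem in full and shows that the original marking, read cautiously, retains the true DAG.

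## 1 INTRODUCTION

A structural causal model (SCM) generates each variable from its direct causes and an independent noise term. It determines a directed acyclic graph (DAG) and a joint distribution. *Constraint-based* methods such as PC [Spirtes et al., 2000] recover features of the DAG from the conditional independencies of the distribution. They usually assume *faithfulness*, meaning that the DAG accounts for every independence. Parity relations violate this assumption, because an effect can be independent of each of its causes separately.

Several weaker assumptions have been studied. Ramsey et al. [2006] separated adjacency faithfulness from orientation faithfulness. Marx et al. [2021] weakened both to admit XOR triples, and Lee et al. [2026] treated higher-order parity in Markov blanket discovery. Ramazi and Kalantari [2026], hereafter RK, introduced *minimal dependence (MD)* sets of any size. Their Theorem 2 locates these sets in the DAG. Their main result, Theorem 3, asserts that MD-PC computes the exact summary of the class of candidate DAGs. We know of no proof of either theorem other than theirs.

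We give a shorter argument, with one necessary qualification. **RK's Theorem 3 is false for the algorithm they print** (Proposition 3), so we do not prove that literal statement. We prove the same conclusion under the same hypotheses for an algorithm that keeps their discovery steps and marks the edges differently (Theorem 2). We also prove their Theorem 2 as stated (Theorem 1) and the soundness guarantee that survives for their own marking (Proposition 4). No result of RK is used. All proofs are in the Appendix.

## 2 PROBLEM FORMULATION

Let an SCM over a set $\mathcal X$ of $N$ variables induce the *true DAG* $\mathcal G^\star$ and the distribution $P$. A DAG is an *I-map* for $P$ if each of its d-separations (see the Appendix) is a conditional independence of $P$. The true DAG is an I-map. We write $\mathrm{Pa}_X$ for the parents of $X$, and count every node among its own ancestors and descendants. We use one classical result.

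**Fact 1** [Verma and Pearl, 1988, Lauritzen et al., 1990] *Fix a topological ordering of a DAG. The DAG is an I-map for $P$ if and only if every node is independent of the set of its non-parent predecessors given its parents.*

The problem is the following, in terms defined in Section 3.

**Problem 1** *Suppose that $\mathcal G^\star$ satisfies Assumptions 1 and 2. From an oracle for conditional independence in $P$, compute the class dashed PDAG of $P$.*

Two models will show where MD-PC fails. A *sign* is a variable with values $\pm1$.

**Example 1** *Let $B,X,Y$ be independent fair signs, and let their common child $A$ be a sign with conditional mean $B(X+Y)/4$. Then*
$$P_1(a,b,x,y)=\tfrac1{16}\bigl(1+\tfrac14ab(x+y)\bigr).$$

**Example 2** *Let $A=(A_1,A_2)$ and $B=(B_1,B_2)$ be two nodes made of four independent fair signs. Put $X:=A_1B_1E_1$ and $Y:=A_2B_2E_2$, where the noises $E_1,E_2$ are independent signs of mean $1/4$. The true DAG is $A\to X\leftarrow B$, $A\to Y\leftarrow B$, and*
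$$P_2(a,b,x,y)=\tfrac1{64}\bigl(1+\tfrac14a_1b_1x\bigr)\bigl(1+\tfrac14a_2b_2y\bigr).$$

## 3 MINIMAL-DEPENDENCE FAITHFULNESS

The definitions in this section are RK's, and our Assumptions 1 and 2 are their Assumptions 3 and 4. Write $\mathsf{SD}(X,Y;\mathcal V)$ if $X\not\perp Y\mid\mathcal S$ whenever $\mathcal V\subseteq\mathcal S\subseteq\mathcal X\setminus\{X,Y\}$.

**Definition 1 (Minimal dependence)** *Fix $X$. A member $Y$ of $\mathcal Y\subseteq\mathcal X\setminus\{X\}$ is* dependent *if $\mathsf{SD}(X,Y;\mathcal Y\setminus\{Y\})$. An* MD set *of $X$ is a set $\mathcal Y$ that is inclusion-minimal subject to two conditions:*

1. *it has a dependent member;*
2. *if $|\mathcal Y|\ge2$, then $X\perp Y$ for each $Y\in\mathcal Y$.*

*The family of MD sets of $X$ is $\mathbf{Dep}(X)$, and the set of all their dependent members is $\mathbf{Dep}^\circ(X)$.*

Let $\mathcal K$ be the undirected graph that joins $X$ and $Y$ when both $Y\in\mathbf{Dep}^\circ(X)$ and $X\in\mathbf{Dep}^\circ(Y)$.

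**Assumption 1 (Minimal-dependence faithfulness)** *The skeleton of the DAG is contained in $\mathcal K$.*

### 3.1 THE STRUCTURE OF AN MD SET

**Lemma 1** *Let $\mathcal G$ be an I-map for $P$, and suppose $\mathsf{SD}(X,Y;\mathcal V)$. Then $X$ and $Y$ are adjacent, or they have a common child with a descendant in $\mathcal V$.*

A node $Z$ and a set $\mathcal D$ form a *v-star centered at $Z$* if every member of $\mathcal D$ is adjacent to $Z$ or shares with $Z$ a child in $\mathcal D$.

**Theorem 1 (RK's Theorem 2)** *Let $\mathcal G$ be an I-map for $P$ satisfying Assumption 1, and let $Z\in\mathcal X$. Then* (i) *$Z$ and $\mathbf{Dep}^\circ(Z)$ form a v-star centered at $Z$; and* (ii) *if a dependent member $Y$ of $\mathcal Y\in\mathbf{Dep}(Z)$ is not adjacent to $Z$, their common child can be chosen to have a descendant in $\mathcal Y\setminus\{Y\}$.*

### 3.2 SYMMETRIC SETS

A set $\mathcal Z$ is *symmetric* if, for each $Z\in\mathcal Z$, the set $\mathcal Z\setminus\{Z\}$ is an MD set of $Z$ with all members dependent.

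**Corollary 1** *In any topological ordering of an I-map, the last node of a symmetric set is a child of all its other nodes.*

### 3.3 THE EQUIVALENCE CLASS

A *triple* $(X,\mathcal Y_1,\mathcal Y_2)$ has a center $X$ and two *sides* $\mathcal Y_i\subseteq\mathcal X\setminus\{X\}$ such that each $\mathcal Y_i\cup\{X\}$ is symmetric. It is *unshielded* in a graph if no edge joins one side to the other. An unshielded triple in a DAG is an *immorality* if $\mathcal Y_1\cup\mathcal Y_2\subseteq\mathrm{Pa}_X$. RK do not say whether the sides may overlap. Our results hold under either convention.

With $\mathcal U$ ranging over the subsets of $\mathcal X\setminus(\{X\}\cup\mathcal Y_1\cup\mathcal Y_2)$, consider the conditions
$$\mathcal Y_1\not\perp\mathcal Y_2\mid\{X\}\cup\mathcal U\quad\text{for all }\mathcal U,\tag{1}$$
$$\mathcal Y_1\not\perp\mathcal Y_2\mid\mathcal U\quad\text{for all }\mathcal U.\tag{2}$$

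**Assumption 2 (Minimal orientation)** *Every unshielded triple of the DAG satisfies* (1) *if it is an immorality, and* (2) *if it is not.*

**Definition 2 (MD-equivalence class)** *The class $\mathcal M(P)$ consists of the I-maps for $P$ that satisfy Assumptions 1 and 2.*

RK also require the v-star property, which Theorem 1 makes automatic.

**Definition 3 (Class dashed PDAG)** *The class dashed partially directed acyclic graph (PDAG) of $P$ gives each pair $X,Y$:*

1. *no edge, if the pair is adjacent in no member of $\mathcal M(P)$;*
2. *a dashed edge, if it is adjacent in some members but not all;*
3. *the arrow $X\to Y$, if every member contains that arrow;*
4. *a solid undirected edge, if it is adjacent in every member and both directions occur.*

For an undirected graph $\mathcal F$ on $\mathcal X$ and an ordering $\pi$ of $\mathcal X$, let $\mathcal F^\pi$ be the DAG that directs each edge toward its later endpoint. The next statement is the key to the main theorem.

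**Proposition 1 (Adding edges)** *Let $\mathcal G\in\mathcal M(P)$ have topological ordering $\pi$. If $\mathcal F\subseteq\mathcal K$ contains the skeleton of $\mathcal G$, then $\mathcal F^\pi\in\mathcal M(P)$.*

Thus, although the class may contain many skeletons, only $\mathcal K$ and the graphs $\mathcal K-e$ with one edge $e$ removed need to be examined.

### 3.4 RELATION TO EARLIER ARGUMENTS

RK prove the two parts of the v-star theorem with two different trails. One comes from conditioning on all other variables, and the other from conditioning on the rest of the MD set. Conditioning on ancestors gives both parts from one trail. This device comes from the moralization criterion of Lauritzen et al. [1990], of which Lemma 1 is an easy consequence; we prove the lemma directly. The step excluding consecutive colliders also appears in RK's proof, and Marx et al. [2021] analyzed the collider structure of the three-variable case.

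Searching over orderings is also established [Verma and Pearl, 1988, Raskutti and Uhler, 2018]. The closest use we know is by Hourican et al. [2026], who enumerate subgraph-minimal I-maps under a weakened adjacency condition. Their principal target has no orientation assumption. We pass to maximal graphs instead, because deleting an edge can unshield a triple and create a new obligation under Assumption 2. The search over subsets below is borrowed from exact score-based learning [Ott et al., 2004, Koivisto and Sood, 2004, Yuan and Malone, 2013]. Our contributions are the counterexamples, Proposition 1, and the resulting proof.

## 4 THE CORRECTED MD-PC ALGORITHM

MD-PC has two parts, listed at the end of the Appendix. The *discovery* steps D1–D3 find the MD sets. The *marking* steps M1–M3 orient immoralities, insert dashed edges, and propagate directions. The first part is correct.

**Proposition 2** *If $\mathcal G^\star$ satisfies Assumption 1, then D1–D3 find exactly the MD sets, their dependent members, and the symmetric sets. An edge $X-Y$ survives these steps if and only if $\mathsf{SD}(X,Y;\varnothing)$.*

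The second part is not.

**Proposition 3** *Examples 1 and 2 satisfy Assumptions 1 and 2. MD-PC returns the same graph, MD sets, dependent members, and symmetric sets for both. Yet the edge between $A$ and $B$ is solid in the class dashed PDAG of $P_1$ and dashed in that of $P_2$.*

The gap is in Step 6 of RK's proof, which never shows that an edge drawn dashed is absent from some member of the class. By Proposition 3, no reinterpretation or post-processing of the returned objects can repair it. Our marking therefore consults the oracle again.

**Definition 4 (Legal path)** *Let $\mathcal F\subseteq\mathcal K$ and $X\notin\mathcal S\subseteq\mathcal X$, and let $\Pi$ be the set of $\mathcal F$-neighbors of $X$ in $\mathcal S$. The step from $\mathcal S$ to $\mathcal S\cup\{X\}$ is* $\mathcal F$-legal *if:*

1. *$X\perp\mathcal S\setminus\Pi\mid\Pi$;*
2. *every triple $(X,\mathcal Y_1,\mathcal Y_2)$ unshielded in $\mathcal F$ satisfies* (1) *if $\mathcal Y_1\cup\mathcal Y_2\subseteq\Pi$, and* (2) *otherwise.*

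*An* $\mathcal F$-legal path *is a sequence of such steps from $\varnothing$ to $\mathcal X$.*

The *corrected MD-PC algorithm* runs D1–D3 and then marks each edge $e=\{X,Y\}$ of $\mathcal K$. The edge is dashed if a $(\mathcal K-e)$-legal path exists. Otherwise it is solid. A solid edge is directed from $X$ to $Y$ if no $\mathcal K$-legal path adds $Y$ before $X$, and likewise with $X$ and $Y$ exchanged.

**Theorem 2 (RK's Theorem 3, corrected)** *Let an SCM induce the DAG $\mathcal G^\star$ and the distribution $P$. If $\mathcal G^\star$ satisfies Assumptions 1 and 2, then the corrected MD-PC algorithm outputs the class dashed PDAG of $P$.*

The original marking keeps a one-sided guarantee if it is read *cautiously*, in the following sense:

- M1 uses only triples unshielded in $\mathcal K$.
- M3 forbids a collider $A\to X\leftarrow B$ only when $(X,\{A\},\{B\})$ is a triple unshielded in $\mathcal K$ that satisfies (2).

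**Proposition 4** *Under the hypotheses of Theorem 2, let $\mathcal H$ be the output of the original MD-PC, read cautiously. Every member of $\mathcal M(P)$, including $\mathcal G^\star$, arises from $\mathcal H$ by keeping its arrows, orienting its solid undirected edges, and deleting or orienting its dashed edges.*

Example 3 in the Appendix shows why caution is needed.

**Remark 1** If $\mathcal K$ has $k$ edges, the new marking takes at most $3k$ reachability searches on the $2^N$ subsets of $\mathcal X$. Condition 1 of Definition 4 needs at most $(N+k)2^{N-1}$ distinct queries: $N2^{N-1}$ for $\mathcal K$, and $2^{N-1}$ more for each $\mathcal K-e$. In addition, (1) and (2) are each evaluated at most once per triple. The repair can therefore cost much more than M1–M3 on sparse graphs. However, D1 already needs $2^{N-1-|\mathcal Y|}$ queries to certify one dependent member of $\mathcal Y$. Exponentially many queries are unavoidable in the worst case even under faithfulness [Franquesa Monés et al., 2026].

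## 5 CONCLUSION

MD-PC finds the minimal dependencies correctly, but its output does not determine the class dashed PDAG. With a different marking, RK's main theorem holds under its original hypotheses. The proof is short because one trail lemma makes the status of an unshielded triple depend only on the ordering. The class is then closed under adding permitted edges, and no separate soundness and completeness arguments for orientation rules are needed. We leave open whether an exact marking can be made efficient on sparse graphs.

## A APPENDIX

**Definition 5 (d-separation)** *A* trail *is a path in the skeleton. An inner node is a* collider *if both its edges on the trail point into it. The trail is* active *given $\mathcal S$ if each collider has a descendant in $\mathcal S$ and no other node of the trail lies in $\mathcal S$. Two sets are* d-separated *by $\mathcal S$ if no active trail joins them.*

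**Proof of Lemma 1.** Let $\mathcal A$ be the set of ancestors of $\mathcal V\cup\{X,Y\}$. By hypothesis, $X\not\perp Y\mid\mathcal A\setminus\{X,Y\}$, so some trail from $X$ to $Y$ is active given this set. Following the arrows along the trail from any node leads to an endpoint or a collider, and every collider has a descendant in $\mathcal A$. Hence the trail lies in $\mathcal A$.

All its inner nodes are therefore conditioned on, so all are colliders. Consecutive nodes cannot both be colliders, so the trail is a single edge or $X\to W\leftarrow Y$ with $W\in\mathcal A$. By acyclicity, $W$ is an ancestor of neither $X$ nor $Y$. It is thus an ancestor of a member of $\mathcal V$. □

**Proof of Theorem 1.** Let $Y$ be a dependent member of $\mathcal Y\in\mathbf{Dep}(Z)$ that is not adjacent to $Z$. Lemma 1 gives $Z\to W\leftarrow Y$, where $W$ has a descendant in $\mathcal Y\setminus\{Y\}$. Assumption 1 gives $W\in\mathbf{Dep}^\circ(Z)$. This proves both parts. □

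**Proof of Corollary 1.** Let $X$ be last in the symmetric set $\mathcal Z$, and let $Y$ be another member. Then $\mathsf{SD}(X,Y;\mathcal Z\setminus\{X,Y\})$ holds, and no child of $X$ has a descendant in $\mathcal Z$. By Lemma 1, $X$ and $Y$ are adjacent, and the ordering forces $Y\to X$. □

**Proof of Proposition 1.** The DAG $\mathcal F^\pi$ contains $\mathcal G$, so every trail active in $\mathcal G$ is active in $\mathcal F^\pi$. Hence $\mathcal F^\pi$ is an I-map. It satisfies Assumption 1 because $\mathcal F\subseteq\mathcal K$.

A triple unshielded in $\mathcal F$ is also unshielded in $\mathcal G$. By Corollary 1, in each of the two I-maps it is an immorality exactly when its center follows both its sides in $\pi$. So every condition that Assumption 2 imposes for $\mathcal F^\pi$ is also imposed for $\mathcal G$, and therefore holds. □

**Proof of Proposition 2.** Every member of a set examined in D1 is independent of $X$, so no singleton subset of it is an MD set. Examining these sets by increasing size thus finds exactly the non-singleton MD sets and their dependent members. It remains to prove the claim about surviving edges, since D3 then applies the definitions.

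An edge is deleted only when its endpoints are independent given some set. So $X-Y$ survives if $\mathsf{SD}(X,Y;\varnothing)$. By Assumption 1, the search set $\mathcal N(X)$ of D2 consequently always contains the neighbors of $X$ in $\mathcal G^\star$.

Conversely, let $X-Y$ survive, with $X$ later than $Y$ in a topological ordering of $\mathcal G^\star$. If $Y\notin\mathrm{Pa}_X$, then $X\perp Y\mid\mathrm{Pa}_X$ by Fact 1, and $\mathrm{Pa}_X\cup\{Y\}\subseteq\mathcal N(X)$ throughout. Step D2 would then reach $m=|\mathrm{Pa}_X|$ and delete the edge. Hence $Y\in\mathrm{Pa}_X$, so $Y$ lies in an MD set of $X$ by Assumption 1. Since D1 kept the edge, this set is $\{Y\}$. □

**Proof of Theorem 2.** By Proposition 2, the algorithm knows $\mathcal K$ and all triples. Identify a path from $\varnothing$ to $\mathcal X$ with the ordering $\pi$ in which it adds the nodes. The set $\Pi$ in Definition 4 is then the parent set of $X$ in $\mathcal F^\pi$. Taken over all steps, condition 1 is the criterion of Fact 1, and condition 2 is Assumption 2. Thus, for $\mathcal F\subseteq\mathcal K$,
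$$\pi\text{ is }\mathcal F\text{-legal}\iff\mathcal F^\pi\in\mathcal M(P).\tag{3}$$
We now apply Proposition 1 three times.

- No member of $\mathcal M(P)$ has an edge outside $\mathcal K$. Since $\mathcal G^\star\in\mathcal M(P)$, Proposition 1 gives a member containing every edge of $\mathcal K$. So the output joins exactly the right pairs.
- An edge $e$ of $\mathcal K$ is absent from some member if and only if some $(\mathcal K-e)^\pi$ is a member. By (3), exactly the right edges are dashed.
- A remaining edge $\{X,Y\}$ lies in every member. Some member directs it as $Y\to X$ if and only if some member of the form $\mathcal K^\pi$ does. By (3), this holds if and only if some $\mathcal K$-legal path adds $Y$ before $X$. So the arrows and the solid undirected edges are correct. □

**Proof of Proposition 3.** Summing either distribution over $a$, over $b$, or over $(x,y)$ leaves a uniform distribution. Hence all pairs are independent, and each of $\{A,X,Y\}$ and $\{B,X,Y\}$ is mutually independent.

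Both $(A,B,X)$ under $P_1$ and $(A_1,B_1,X)$ under $P_2$ have mass function $(1+abx/4)/8$. Under this law, any two coordinates are dependent given the third. Under $P_2$, the vector $(A_2,B_2,Y)$ is independent of $(A_1,B_1,X)$. So any two of $A,B,X$ are dependent given the third, with or without $Y$. The same conclusion holds under $P_1$, because
$$\text{under }P_1\text{, any two variables are dependent given the other two.}\tag{4}$$
Indeed, $\mathbb E[A\mid B,X,Y]=B(X+Y)/4$ depends on each argument, and $P_1$ is invariant under exchanging $A$ and $B$. For the remaining pair $X,Y$, conditioning on $A=B=1$ gives a table proportional to $\begin{pmatrix}3/2&1\\1&1/2\end{pmatrix}$, which has rank two.

These statements also hold with $X$ and $Y$ exchanged. Both models therefore have
$$\mathbf{Dep}(A)=\{\{B,X\},\{B,Y\}\},\qquad\mathbf{Dep}(B)=\{\{A,X\},\{A,Y\}\},$$
$$\mathbf{Dep}(X)=\mathbf{Dep}(Y)=\{\{A,B\}\},$$
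with all members dependent. The other sets of size at most two fail by the independencies above, and sets of size three are not minimal. Thus $\mathcal K$ contains every pair except $\{X,Y\}$, and both true DAGs satisfy Assumption 1.

The symmetric sets are $\{A,B,X\}$ and $\{A,B,Y\}$, so the sides of any triple share a variable. Both distributions are strictly positive, so such a triple satisfies (1) and (2). Hence Assumption 2 holds for every DAG, and M1 draws no arrow. No solid edge survives discovery. In both models, MD-PC returns the five edges of $\mathcal K$, all dashed, together with the sets just listed.

Now take any member of $\mathcal M(P_1)$ and a node $Z$ with no children. By (4) and Lemma 1, $Z$ is adjacent to all other nodes. Since $\{X,Y\}$ is not an edge of $\mathcal K$, we have $Z\in\{A,B\}$. So $A$ and $B$ are adjacent in every member, and by symmetry both directions occur. Their edge is solid undirected.

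In $\mathcal M(P_2)$, the true DAG omits this edge, while Proposition 1 gives a member containing it. There it is dashed. □

**Proof of Proposition 4.** Let $\mathcal G\in\mathcal M(P)$. By Assumption 1, Proposition 2, and M2, every adjacent pair of $\mathcal G$ is joined in $\mathcal H$. Every edge that survives discovery lies in $\mathcal G$, by Lemma 1 with $\mathcal V=\varnothing$. A triple used by M1 is unshielded in $\mathcal G$ and violates (2), so Assumption 2 makes it an immorality of $\mathcal G$.

Finally, suppose $\mathcal G$ contains $A\to X\leftarrow B$ with $A,B$ nonadjacent and, say, $A$ before $B$ in a topological ordering. Then $A\perp B\mid\mathrm{Pa}_B$ and $X\notin\mathrm{Pa}_B$, so (2) fails. Thus $\mathcal G$ is acyclic and has no collider forbidden by M3. By induction, it contains every arrow that M3 compels. □

**Example 3 (A reversed arrow)** *If M1 judges shielding in the current graph, before dashed edges are inserted, it can reverse a true arrow.* Take four signs with
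$$P(a,b,c,x)=\tfrac1{16}\bigl(1+\tfrac14abc\bigr)\bigl(1+\tfrac14x(a+b)\bigr).$$
Since $C\perp X\mid A,B$, sampling in the order $A,X,B,C$ gives an SCM with edges $A\to X\to B$, $A\to B$, and $A\to C\leftarrow B$.

The conditional mean of $X$ is $A/4$ given $A$, is $A(1+C/4)/4$ given $A,C$, and is $(A+B)/4$ given $A,B$ with or without $C$. Hence $\{A,X\}$ is symmetric, and likewise $\{B,X\}$.

The variables $A,B,C$ are pairwise independent, and any two are dependent given the third. These dependencies persist when $X$ is also given. Indeed, $\mathbb E[C\mid A,B,X]=AB/4$, and the table of $A,B$ given $C=X=1$ is proportional to the rank-two matrix $\begin{pmatrix}15&6\\6&5\end{pmatrix}$. So $\{A,B,C\}$ is symmetric, and Assumption 1 holds.

The only nonadjacent pair is $X,C$, and $C$ is independent of $A$ and of $B$. Hence no unshielded triple has disjoint sides, and Assumption 2 holds by positivity.

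Since $A\perp B$, discovery deletes $A-B$, and the triple $(X,\{A\},\{B\})$ violates (2). Step M1 then draws $B\to X$, opposite to the true edge.

**Algorithm 1: MD-PC and its correction**

*Discovery (RK).*

- **D1.** Start from the complete solid undirected graph $\mathcal H$. For each $X$, examine the subsets of $\{Y:X\perp Y\}$ of size at least two, by increasing size. Store a subset, with its dependent members, if it has one and contains no set already stored for $X$. Delete the edges from $X$ to the members of its stored sets.
- **D2.** Let $\mathcal N(X)$ consist of the current neighbors of $X$ and the dependent members of its stored sets. For $m=0,1,\dots$, while some $|\mathcal N(X)|>m$, examine each edge from both ends. Delete $X-Y$ if $X\perp Y\mid\mathcal U$ for some $\mathcal U\subseteq\mathcal N(X)\setminus\{Y\}$ of size $m$.
- **D3.** For each remaining neighbor $Y$ of each $X$, store $\{Y\}$ with dependent member $Y$. List the symmetric sets by applying their definition, as specified in Step 4 of RK's proof.

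*Original marking (RK).*

- **M1.** For each unshielded triple that violates (2), draw arrows from both sides to the center.
- **M2.** Join $X$ by a dashed edge to each $Y\in\mathbf{Dep}^\circ(X)$ not already joined to it.
- **M3.** Repeatedly orient a solid undirected edge whose opposite direction would create a directed cycle or a forbidden new immorality.

*Corrected marking (replaces M1–M3).* Set $\mathcal H:=\mathcal K$, with all edges solid and undirected. For each edge $e=\{X,Y\}$:

- **C1.** If $\mathcal X$ is reachable from $\varnothing$ by $(\mathcal K-e)$-legal steps, make $e$ dashed.
- **C2.** Otherwise, test whether $\mathcal X$ is reachable from $\varnothing$ by $\mathcal K$-legal steps while avoiding all sets that contain $X$ but not $Y$. If it is not, draw $X\to Y$. Do the same with $X$ and $Y$ exchanged.

Both versions return $\mathcal H$, the MD sets, their dependent members, and the symmetric sets.
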